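# Pricing Beyond the Data: Harmonic Measure and the Optimal Regret of Offline Dynamic Pricing without Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider offline dynamic pricing with finite inventory when optimal prices lie outside the range the firm has ever posted. If demand is only known to be monotone, regret need not vanish as data accumulate. We show that it vanishes polynomially under nonparametric mixed logit demand, and we determine the exponent. With $N$ logged seasons, the local minimax regret at a regular, nondegenerate instance with an uncovered optimal price is $N^{-\omega_*+o(1)}$ whenever $\omega_*<1$. Here $\omega_*$ is a harmonic measure. It is the probability that a planar Brownian motion, started at the worst-placed optimal price, reaches the logged prices before a set determined by the support of the true taste distribution. Pessimistic and opportunistic policies attain this exponent without knowing the support, and no method that knows the support does better. When the market has finitely many segments, both policies have regret at most $N^{-1+o(1)}$ with no coverage at all. We also give a policy that needs no bound on price sensitivity, and one whose regret decays polynomially for every nondegenerate real-analytic demand model.

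**Keywords:** Offline dynamic pricing; No coverage; Mixed logit; Harmonic measure; Pessimism; Opportunism

## 1 Introduction

A firm that designs a pricing policy from past seasons can observe only the prices it used. These usually fill a narrow band. An optimal dynamic policy raises the price when stock is scarce and lowers it when stock is abundant, so it tends to leave that band. Most guarantees in offline reinforcement learning (RL) exclude this situation by assuming that the data cover the optimal actions.

Bian, Wang and Qi (2024) drop the coverage assumption. They bound demand at an unobserved price by monotonicity, and build pessimistic and opportunistic policies on the resulting interval. The interval does not shrink with the sample size, so their regret bounds contain a term that never vanishes. They observe that further progress requires more structure.

This leaves a basic question. Can a firm learn an optimal price it has never tried, without a finite-dimensional demand model, and how fast?

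We answer this question for mixed logit demand. Reservation prices are the sum of a logistic shock and a taste component whose distribution is arbitrary. The class is infinite-dimensional, and it approximates every monotone demand curve as the shock becomes small. Within this class, missing coverage changes the *exponent* of the learning rate, and the exponent can be identified exactly.

***Managerial insights.*** How well a price history extrapolates depends on how diverse the customers are. For a market with a few distinct segments, any interval of logged prices gives a nearly parametric rate. For a market with dispersed tastes, the exponent falls with distance from the logged range. Equation (4) gives a guaranteed exponent that can be computed from the logged range, a candidate price and a bound on price sensitivity.

### 1.1 Main Results and Contributions

First, we find the rate at which the identification interval shrinks. Accuracy $\delta$ at the logged prices yields accuracy $\delta^{\omega(a)+o(1)}$ at price $a$, and no better (Theorem 1). The exponent is determined by the support of the *true* taste distribution, even though competing models may put mass anywhere. Hence confidence sets that are valid over the whole class adapt to the market.

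Second, we determine the optimal regret exponent. Pessimistic and opportunistic backward induction have regret at most $N^{-\omega_*+o(1)}$ (Theorem 2). Theorem 3 gives a matching lower bound for all learners, including those that randomize and adapt during deployment.

Third, we reduce what the firm must know. Proposition 1 attains the same exponent when the size of the shock is unknown. Theorem 4 replaces the logit assumption by analyticity alone.

### 1.2 Related Literature

***Offline RL and pricing.*** Pessimism reduces the data requirement to coverage of one good policy (Jin, Yang and Wang, 2021). Without that coverage, the bounds of Yin and Wang (2021) and Bian et al. (2024) retain a constant term. Chen, Qi and Wan (2023) extrapolate using restrictions on the Q-function. Allouah, Bahamou and Besbes (2023) and Bahamou, Besbes and Mouchtaki (2024) compute optimal static guarantees from finitely many conversion rates. Chen, Jin and Qin (2026) study partial identification in inventory control. We know of no earlier matching rates for learning uncovered prices in a nonparametric demand class.

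***Mixed logit.*** McFadden and Train (2000) establish the flexibility of this class. Fox, Kim, Ryan and Bajari (2012) prove identification from local variation in covariates. Gaillac and Gautier (2022) give estimation rates for the related linear random coefficients model when regressors have limited variation.

***Stable extrapolation.*** Power laws for analytic continuation from a *prescribed* domain are classical; see Demanet and Townsend (2019) and Trefethen (2020). The closest results to Theorem 1 are those of Grabovsky and Hovsepyan (2021) and Brown and Grabovsky (2024). They obtain worst-case power laws for transforms of positive measures, and the latter also study the better local behavior near a single exponential. To our knowledge, the dependence of the exponent on the true support is new.

Our proof combines rational functions associated with a condenser (Bagby, 1967; Gonchar, 1978) with the classical device of integrating a square against a positive measure. The passage from a modulus of continuity to a lower bound follows Donoho and Liu (1991). Polyanskiy, Suresh and Wu (2017) use complex analysis in a similar role for population recovery.

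Section 2 gives the model, Section 3 the identification result, and Section 4 the policies and regret bounds. Section 5 discusses limitations. Extensions and all proofs are in the Supplemental Materials.

## 2 Models and Assumptions

### 2.1 Background

We use the model of Bian et al. (2024) with continuous prices. A season has $T$ periods and initial inventory $X_1=L$. In period $t$ the firm posts $A_t\in\mathcal A=[\underline a,\bar a]$, where $\underline a>0$, and faces demand $D_t$. It earns $A_t\min(D_t,X_t)$ and is left with $X_{t+1}=(X_t-D_t)^+$. Given $A_t$, demand is independent of the past.

Demand above $L$ is irrelevant, so we take $D_t\in\{0,\dots,M\}$ with $M\le L$. The model $G$ consists of the curves
$$G_{t,d}(a)=\Pr(D_t\ge d\mid A_t=a),\qquad 1\le d\le M.$$
For curves $g=(g_1,\dots,g_M)$, define the Bellman operator
$$(\mathcal B^gV)(x,a)=V(x)+\sum_{d=1}^{\min(x,M)}g_d(a)\,\big[a-V(x-d+1)+V(x-d)\big].\tag{1}$$
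Then $V^*_{T+1}=0$, $Q^*_t=\mathcal B^{G_t}V^*_{t+1}$ and $V_t^*(x)=\max_aQ^*_t(x,a)$. By telescoping, every policy $\pi$ satisfies
$$V_1^*(L)-V_1^\pi(L)=\sum_{t=1}^T\mathbb E^\pi\big[V^*_t(X_t)-Q^*_t(X_t,A_t)\big].\tag{2}$$

The data are $N$ independent seasons $(X_{i,t},A_{i,t},D_{i,t})_{t\le T}$, generated by an unknown and possibly history-dependent behavior policy. The regret of a learned policy is $\operatorname{Reg}_G(\widehat\pi)=V_1^*(L)-\mathbb E V_1^{\widehat\pi}(L)$, with the expectation over the data. Limits are taken as $N\to\infty$ with $T$ and $L$ fixed. We write $\|f\|_E=\sup_E|f|$.

### 2.2 Logged Prices and Demand

**Assumption 1 (Logged prices).** In period $t$ the behavior policy posts prices only in a set $E_t\subset\mathcal A$, which is a finite union of closed intervals of positive length. For some $c_0>0$, we have $\Pr(A_t\in I)\ge c_0|I|$ for every closed interval $I\subset E_t$ with $|I|\ge(\log N)^{-3}$.

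The sets $E_t$ need not contain any optimal price. The behavior policy may depend on $N$, so a finite menu of order $(\log N)^3$ prices is enough.

For $\beta>0$, let $\mathcal G_\beta$ be the class of curves
$$g(a)=\int\frac{d\nu(u)}{1+e^{\beta(a-u)}},$$
where $\nu$ is any probability law on $[-\infty,\infty]$. We call $\nu$ the *taste distribution*. Mass at $-\infty$ represents the absence of a customer.

**Assumption 2 (Mixed logit demand).** Each $G_{t,d}$ belongs to $\mathcal G_\beta$. Its taste distribution $\nu_{t,d}$ and support $\Sigma_{t,d}$ are unknown.

For $M=1$ this includes every random coefficients logit model whose price coefficient lies in $[0,\beta]$; see Section A.1. For general $M$ it holds whenever $D_t=D_t^0(A_t-\xi_t/\beta)$, where $D_t^0$ is an arbitrary random nonincreasing function and $\xi_t$ is an independent standard logistic variable. Letting $\beta\to\infty$ recovers the monotone model.

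Our sharp bounds also use a second-order condition. Call $(t,x)$ *reachable* if $\max\{1,L-(t-1)M\}\le x\le L$.

**Assumption 3 (Nondegeneracy).** Every demand value has positive probability at every price. At each reachable $(t,x)$, the function $Q_t^*(x,\cdot)$ has a unique maximizer $a^*_t(x)$. This maximizer is interior to $\mathcal A$, and the second derivative there is negative.

For example, this holds when $M=1$, the taste distributions have log-concave densities, and $\mathcal A$ is wide enough.

## 3 A Shrinking Identification Interval

### 3.1 Motivations

Every $g\in\mathcal G_\beta$ is a holomorphic function of $e^{\beta a}$ in the right half-plane, where $|g-\tfrac12|\le\tfrac12$. Suppose two such curves agree at prices $a_1,\dots,a_m$. By the Schwarz lemma, they differ at $a$ by at most
$$\prod_{j=1}^m\tanh\big(\beta|a-a_j|/2\big).$$
Thus every logged price is informative about every other price. Under monotonicity, only the two nearest neighbors matter. The remaining issue is how much of this information survives sampling noise.

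### 3.2 The Exact Exponent

Fix a set $E$ as in Assumption 1 and a closed set $\Sigma\subset[-\infty,\infty]$.

**Definition 1.** The *extrapolation exponent* $\omega(a)=\omega(a;E,\Sigma)$ is the probability that a planar Brownian motion started at $e^{\beta a}$ hits $\{e^{\beta b}:b\in E\}$ before it hits $\{-e^{\beta u}:u\in\Sigma\cap\mathbb R\}$.

The function $\omega$ is continuous and positive on $\mathcal A$, and it equals $1$ on $E$. It increases with $E$ and decreases with $\Sigma$.

Call a taste distribution *regular* if two conditions hold. Its support is a finite union of points and intervals, and on each compact subset of the interior of that support it dominates a positive multiple of Lebesgue measure.

For $G\in\mathcal G_\beta$, the uncertainty at $a$ that remains after $G$ is known to accuracy $\delta$ on $E$ is
$$w_G(a,\delta)=\sup\big\{|g(a)-G(a)|:\ g\in\mathcal G_\beta,\ \|g-G\|_E\le\delta\big\}.\tag{3}$$
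The taste distribution of $g$ is unrestricted.

**Theorem 1.**

(i) For every $\eta>0$ there is a constant $C=C(\eta,\beta,\mathcal A,E,\Sigma)$ such that
$$w_G(a,\delta)\le C\delta^{\omega(a)-\eta}$$
for all $a\in\mathcal A$, all $\delta\in(0,1]$, and all $G\in\mathcal G_\beta$ whose taste distribution is supported in $\Sigma$.

(ii) If the taste distribution of $G$ is regular with support $\Sigma$, then $w_G(a,\delta)=\delta^{\omega(a)+o(1)}$ as $\delta\to0$, for every $a\in\mathcal A$.

Analyticity alone does not give part (i), because a competing curve may have singularities anywhere on the negative axis. The proof uses the sign of the competing model. Mass placed outside $\Sigma$ is positive, so it cannot hide by cancellation.

**Example 1 (Finitely many segments).** If $\Sigma$ is finite, Brownian motion almost surely misses the second set in Definition 1. Hence $\omega\equiv1$.

**Example 2 (Dispersed tastes).** Let $\Sigma=[-\infty,\infty]$ and $E=[l,r]$. The Schwarz–Christoffel map with derivative $[z(z-e^{\beta l})(z-e^{\beta r})]^{-1/2}$ takes the upper half-plane to a rectangle. The two sets in Definition 1 become opposite sides, and $\omega$ becomes linear. For $a\ge r$ this gives
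$$\omega(a)=\frac{\int_a^\infty k(s)\,ds}{\int_r^\infty k(s)\,ds},\qquad k(s)=\Big[\sinh\tfrac{\beta(s-l)}2\,\sinh\tfrac{\beta(s-r)}2\Big]^{-1/2}.\tag{4}$$
This is a lower bound on the exponent for every $\Sigma$. If $\beta(r-l)=1$ and $a$ exceeds $r$ by half the logged range, then $\omega(a)\approx0.53$. For distant prices, $\omega(a)$ is of order $e^{-\beta(a-r)/2}$.

## 4 Pessimistic and Opportunistic Strategies

### 4.1 The Two Policies

We use a cumulative residual band, in the spirit of Davies and Kovac (2001). Let $\mathcal W_{t,d}$ be the set of continuous $g:\mathcal A\to\mathbb R$ with
$$\sup_{a}\Big|\sum_{i:A_{i,t}\le a}\big[\mathbf 1(D_{i,t}\ge d)-g(A_{i,t})\big]\Big|\le\sqrt{N\log N}.\tag{5}$$
Put $\Omega_{t,d}=\mathcal W_{t,d}\cap\mathcal G_\beta$, or $\Omega_{t,d}=\mathcal G_\beta$ if this intersection is empty. Let $\Omega_t=\prod_d\Omega_{t,d}$.

**Algorithm 1.** Set $\widehat V_{T+1}=0$. For $t=T,\dots,1$ and each $x$:

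1. For $g\in\Omega_t$, let $q_g(a)=(\mathcal B^g\widehat V_{t+1})(x,a)$.
2. Choose $\widehat a_t(x)$ by one of the following rules.
   - *Pessimistic:* maximize $\min_{g\in\Omega_t}q_g(a)$.
   - *Opportunistic:* minimize $\max_{g\in\Omega_t}[\max_{a'}q_g(a')-q_g(a)]$.
3. Set $\widehat V_t(x)=\min_{g\in\Omega_t}q_g(\widehat a_t(x))$.

The constraints (5) are linear in the taste distribution, so $\min_gq_g(a)$ is a linear program over measures. The algorithm uses neither the supports $\Sigma_{t,d}$ nor the behavior policy.

**Remark 1.** The opportunistic rule of Bian et al. (2024) lets nature use different demand curves at $a$ and $a'$. With continuous curves on an interval of prices, that rule coincides with the pessimistic one. We therefore use one curve for both prices.

### 4.2 Regret Guarantees

Write $\omega_{t,d}(a)=\omega(a;E_t,\Sigma_{t,d})$. Under Assumption 3, define
$$\omega_*=\min\big\{\omega_{t,d}(a_t^*(x)):\ (t,x)\text{ reachable},\ 1\le d\le\min(x,M)\big\}\in(0,1].\tag{6}$$
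Let $\mathcal N_N(G)$ be the set of demand models $\widetilde G$ that satisfy Assumption 2, have taste distributions supported in the sets $\Sigma_{t,d}$, and obey $\max_{t,d}\|\widetilde G_{t,d}-G_{t,d}\|_{\mathcal A}\le1/\log N$.

**Theorem 2.** Suppose Assumptions 1 and 2 hold.

(i) Fix $\eta>0$. With probability $1-O(N^{-2})$, the pessimistic policy satisfies, simultaneously for all policies $\pi$,
$$V_1^\pi(L)-V_1^{\widehat\pi}(L)\le C\sum_{t=1}^T\mathbb E^\pi\Big[\sum_{d\le\min(X_t,M)}N^{-\omega_{t,d}(A_t)/2+\eta}\Big],$$
where $C$ does not depend on $N$ or $\pi$.

(ii) If Assumption 3 also holds, both policies satisfy
$$\sup_{\widetilde G\in\mathcal N_N(G)}\operatorname{Reg}_{\widetilde G}(\widehat\pi)\le N^{-\omega_*+o(1)}.$$

Part (i) is the counterpart of Theorem 1 of Bian et al. (2024). Covered prices contribute $N^{-1/2+\eta}$, and the contribution of uncovered prices now vanishes too. In part (ii), curvature at the optimum doubles the exponent.

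### 4.3 Comparison with the Best Possible Learner

**Theorem 3.** Suppose Assumptions 1–3 hold, the taste distributions are regular, and $\omega_*<1$. Then
$$\inf_{\widehat\pi}\ \sup_{\widetilde G\in\mathcal N_N(G)}\operatorname{Reg}_{\widetilde G}(\widehat\pi)=N^{-\omega_*+o(1)}.$$
The infimum is over all rules that map data to randomized, history-dependent policies. The rules may depend on $G$ and on the behavior policy.

Neither pessimism nor opportunism therefore loses anything in the exponent. In the remaining case $\omega_*=1$, Theorem 2 already gives the exponent of a smooth parametric model.

The minimum in (6) runs over all reachable inventory levels. Logging the optimal price for the usual inventory path is thus not enough to secure exponent $1$. The limiting rate is set by the worst-placed price that the optimal policy may need.

## 5 Discussion

***Pessimism versus opportunism.*** Under monotonicity alone, the choice between the two rules reflects an attitude toward uncertainty that never disappears. Here both rules converge to the optimal policy with the same exponent.

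***What the data cannot check.*** A monotone curve that agrees with the truth on $E_t$ and departs from it elsewhere fits the logs equally well. The behavior of demand outside $E_t$ is therefore a modeling commitment. Theorem 1 also measures its fragility, since a discrepancy $\delta$ at logged prices can grow to $\delta^{\omega(a)+o(1)}$.

***Open questions.*** We identify exponents for fixed $T$ and $L$. We do not determine logarithmic factors, the dependence on market size, or finite-sample performance. Customer features and multiple products are also left open.

# Supplemental Materials

## A Extensions

The *greedy policy* for estimated curves $\widehat g_{t,d}$ is Algorithm 1 with $\Omega_{t,d}=\{\widehat g_{t,d}\}$.

### A.1 Unknown Price Sensitivity

For $0<\gamma<1$ and $z>0$, Stieltjes inversion gives
$$\frac1{1+z^\gamma}=\int_0^\infty\frac{w}{w+z}\cdot\frac{\sin(\pi\gamma)\,w^{\gamma-1}}{\pi(1+2w^\gamma\cos\pi\gamma+w^{2\gamma})}\,dw.$$
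The second factor is a probability density, as one sees by letting $z\to0$. Hence $\mathcal G_b\subset\mathcal G_\beta$ for $0\le b\le\beta$, where $\mathcal G_0$ denotes the constants in $[0,1]$.

Each $\mathcal G_b$ consists of the mixtures of $y/(y+(1-y)e^{ba})$ over $y\in[0,1]$. This kernel is jointly continuous, so the set $\{b\ge0:\mathcal W_{t,d}\cap\mathcal G_b\ne\emptyset\}$ is closed. Let $\widehat b$ be its minimum, and choose $\widehat g_{t,d}\in\mathcal W_{t,d}\cap\mathcal G_{\widehat b}$. If the set is empty, put $\widehat g_{t,d}=0$.

**Proposition 1.** Under Assumptions 1–3, the greedy policy for these curves satisfies the bound in Theorem 2(ii). It does not use $\beta$.

### A.2 Arbitrary Analytic Demand

Suppose only that each $G_{t,d}$ is real-analytic on $\mathcal A$. For a domain $U\supset\mathcal A$ in $\mathbb C$, let $\omega_U(a)$ be the probability that Brownian motion from $a$ hits $E_t$ before leaving $U$. Put $\omega^{\rm an}_{t,d}(a)=\sup_U\omega_U(a)$, where $U$ ranges over the domains to which $G_{t,d}$ extends holomorphically. Define $\omega_*^{\rm an}>0$ as in (6).

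Enumerate all pairs $(U_k,B_k)$ in which $B_k$ is a positive integer and $U_k\supset\mathcal A$ is a connected finite union of open discs with rational centers and radii. Let $\mathcal C_k$ be the set of real functions on $\mathcal A$ that extend holomorphically to $U_k$ with modulus at most $B_k$.

Start from $\mathcal W_{t,d}$. For $k=1,\dots,N$, intersect the current set with $\mathcal C_k$ unless the result would be empty. Choose $\widehat g_{t,d}$ from the final set. Deciding membership in closed classes eventually is a familiar idea in testing (Dembo and Peres, 1994).

**Theorem 4.** For every real-analytic model satisfying Assumptions 1 and 3, the greedy policy for these curves has
$$\operatorname{Reg}_G(\widehat\pi)\le N^{-\omega_*^{\rm an}+o(1)}.$$
If the curves extend meromorphically to $\mathbb C$, then $\omega_*^{\rm an}=1$.

The last case includes linear, exponential, logit and probit curves. It also includes the Poisson and negative binomial specifications simulated by Bian et al. (2024). The learner is not told the family. This result is pointwise in $G$, and we claim neither computational efficiency nor a matching lower bound for it.

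## B Proofs and Auxiliary Lemmas

Constants $c,C>0$ may change between lines. They do not depend on $N$, $n$ or $\delta$.

### B.1 Facts from Potential Theory

We use standard results from Ransford (1995, Chapters 3–4), stated in terms of Brownian motion. Hitting probabilities are conformally invariant. A planar Brownian motion almost surely hits a given segment and almost surely misses a given countable set. Every point of a segment is regular for the Dirichlet problem.

An *interval set* is a nonempty finite union of compact real intervals of positive length.

**(F1) Two-constants theorem.** Let $U$ be a domain containing an interval set $E$. Let $f$ be holomorphic on $U$, with $\|f\|_U\le B$ and $\|f\|_E\le\delta\le1\le B$. Then
$$|f(z)|\le B\delta^{\omega_U(z)},$$
where $\omega_U(z)$ is the probability of hitting $E$ before leaving $U$. The function $\omega_U$ is continuous and equals $1$ on $E$. By Cauchy's estimates, for each $\eta\in(0,1)$ there is thus a fixed complex neighborhood of $E$ on which $|f|,|f'|,|f''|\le C\delta^{1-\eta}$.

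**(F2) Representation by potentials.** Let $S,F$ be disjoint interval sets, and let $\omega(z)$ be the probability of hitting $F$ before $S$. This function is continuous on the sphere and harmonic off $S\cup F$. It is subharmonic near $S$ and superharmonic near $F$. Its Laplacian has total mass zero, so the Riesz decomposition gives
$$\omega=b_0+\kappa\,(p_S-p_F),\qquad p_K(z)=\int\log|z-s|\,d\sigma_K(s).\tag{7}$$
Here $b_0\in\mathbb R$, $\kappa>0$, and $\sigma_K$ is a probability measure on $K$, for $K\in\{S,F\}$. Both potentials are continuous on $\mathbb C$, because $\omega$ is continuous and the two sets are disjoint.

**(F3) Discretization.** For $K\in\{S,F\}$, choose monic polynomials $P_n^K$ of degree $n$, with zeros in $K$ whose empirical measures converge weakly to $\sigma_K$. Then
$$n^{-1}\log|P_n^K|-p_K$$
tends to zero uniformly on closed sets disjoint from $K$, and its supremum over $\mathbb C$ is at most $o(1)$.

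The first statement follows from equicontinuity in $s$. For the second, it remains to consider a bounded neighborhood of $K$. Replace $\log|z-s|$ by the larger continuous kernel $\log\max(|z-s|,\gamma)$ and let $n\to\infty$. As $\gamma\downarrow0$, the resulting potentials decrease to $p_K$ uniformly, by Dini's theorem.

**Change of variables.** Put $\zeta(a)=1/(1-e^{-\beta a})$ and $y(u)=1/(1+e^{-\beta u})$. Then
$$\frac1{1+e^{\beta(a-u)}}=(\zeta-1)\,\frac{y}{\zeta-y}.$$
We view taste distributions as laws of $y\in[0,1]$. If $g$ and $G$ have taste distributions $\tilde\nu$ and $\nu$, then
$$g(a)-G(a)=(\zeta(a)-1)f(\zeta(a)),\qquad f(z)=\int\frac{d\lambda(y)}{z-y},\qquad d\lambda=y\,d(\tilde\nu-\nu).\tag{8}$$
Let $S=y(\Sigma)\subset[0,1]$, $F=\zeta(E)$ and $Z=\zeta(\mathcal A)$. The set $Z$ is a compact subset of $(1,\infty)$.

The map $z\mapsto z/(z-1)$ sends $e^{\beta a}$ to $\zeta(a)$ and $-e^{\beta u}$ to $y(u)$. So $\omega(a)$ is the probability of hitting $F$ before $S$ from $\zeta(a)$. We use the symbol $\omega$ in both coordinates.

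### B.2 Lemma 1 and its Proof

**Lemma 1.** Let $G\in\mathcal G_\beta$ have a regular taste distribution with support $\Sigma$, and suppose $\omega(a_0)<1$. Fix $j\in\{0,1\}$ and $\eta>0$. For all small $\delta$ there is $g\in\mathcal G_\beta$, with taste distribution supported in $\Sigma$, such that $h=g-G$ satisfies
$$\|h\|_E\le\delta,\qquad\|h\|_{\mathcal A}\le C\delta^\eta,\qquad|h^{(j)}(a_0)|\ge c\,\delta^{\omega(a_0)+4\eta}.$$
If $j=1$, then also $h(a_0)=0$.

*Proof.* Put $z_0=\zeta(a_0)$. Since $\omega(z_0)<1$, we have $z_0\notin F$, and $S$ has nonempty interior. This interior differs from $S$ by finitely many points and is an increasing union of interval sets. We can therefore choose an interval set $S'\subset\operatorname{int}S\subset(0,1)$ whose exponent $\bar\omega$ satisfies $\bar\omega(z_0)\le\omega(z_0)+\eta$. Apply (F2) and (F3) to $(S',F)$, and write $\tau=n/\kappa$.

*Step 1: an extremal function.* Write $\sigma_{S'}=\sum_k\theta_k\sigma_k$, where $\sigma_k$ is a probability measure on a component $I_k$ of $S'$ and $\theta_k>0$. Choose integers $n_k$ with $\sum_kn_k=n$ and $|n_k-n\theta_k|\le1$. Define
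$$\Phi(z)=e^{-\tau b_0}P_n^F(z)\exp\Big(-\sum_kn_k\int\log(z-s)\,d\sigma_k(s)\Big).$$
Because the $n_k$ are integers with sum $n$, the function $\Phi$ is single-valued and holomorphic off $S'$, including at infinity. It satisfies $\Phi(\bar z)=\overline{\Phi(z)}$.

The potentials of the $\sigma_k$ are continuous and have bounded pairwise differences. Hence (7) gives, uniformly,
$$\log|\Phi|=-\tau\bar\omega+\big(\log|P_n^F|-np_F\big)+O(1).$$
By (F3), for large $n$,
$$|\Phi|\le e^{-\tau(\bar\omega-\eta)}\ \text{ off }S',\qquad|\Phi(z_0)|\ge e^{-\tau(\bar\omega(z_0)+\eta)}.\tag{9}$$

Let $\varphi$ map the complement of $I_1$ in the sphere conformally onto the unit disc, with $\varphi(\infty)=0$ and $\varphi(\bar z)=\overline{\varphi(z)}$. Set
$$f=e^{-2\tau\eta}\,\varphi\,\big(\varphi-\varphi(0)\big)\big(\varphi-\varphi(z_0)\big)^j\,\Phi.$$
Then $f(\infty)=f(0)=0$, and $f(z_0)=0$ if $j=1$. Since $\varphi$ is injective, (9) gives
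$$\sup|f|\le4e^{-\tau\eta},\qquad\|f\|_F\le4e^{-\tau(1+\eta)},\qquad|f^{(j)}(z_0)|\ge c\,e^{-\tau(\omega(z_0)+4\eta)}.\tag{10}$$

*Step 2: realization as a demand curve.* Apply Cauchy's formula and shrink the contour to $S'$. The bounded function $f$ has boundary values almost everywhere, so bounded convergence gives
$$f(z)=\int_{S'}\frac{\rho(y)\,dy}{z-y},\qquad\rho(y)=-\pi^{-1}\operatorname{Im}f(y+i0),\qquad|\rho|\le2e^{-\tau\eta}.$$
Put $d\tilde\nu=d\nu+\rho(y)\,dy/y$. Its total mass is $1$, because $f(0)=0$. It is nonnegative for large $n$, because $\nu$ dominates a multiple of Lebesgue measure on $S'$ and $S'$ is bounded away from $0$.

Let $g$ have taste distribution $\tilde\nu$, and take the least $n$ with $e^{-\tau}\le\delta$. Then $e^{-\tau}\ge e^{-1/\kappa}\delta$, and (8) and (10) give the claims. ∎

### B.3 Proof of Theorem 1

*Part (i).* We may assume $\eta<1$. We may also assume $S$ is an interval set. To see this, let $S_k$ be the closed $1/k$-neighborhood of $S$ in $[0,1]$. A Brownian path stopped at $F$ is compact, so if it misses $S$ it misses $S_k$ for large $k$. The exponents for $S_k$ thus increase to $\omega$, uniformly on $Z$ by Dini's theorem.

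In (8), the measure $\lambda$ has total variation at most $2$ and is **nonnegative outside $S$**. Since $\zeta-1$ lies between two positive constants, it suffices to show that $\|f\|_F\le\delta$ implies $|f|\le C\delta^{\omega-3\eta}$ on $Z$. We need only consider small $\delta$.

*Step 1: a contour around the logged prices.* The function $f$ is uniformly bounded on a fixed half-plane containing $Z$. By (F1), $|f|\le C\delta^{1-\eta}$ on a fixed open neighborhood $O$ of $F$ in that half-plane. This proves the bound on $Z\cap O$. Let $\Gamma$ consist of positively oriented loops around the components of $F$, lying with their interiors in $O$.

*Step 2: a nonnegative test function.* With $\tau=n/\kappa$, put
$$H=\big(e^{\tau b_0}P_n^S/P_n^F\big)^2.$$
This rational function is nonnegative on $[0,1]$, is finite at infinity, and has all its poles in $F$. Take the least $n$ with $e^{2\tau}\ge1/\delta$. By (7) and (F3),
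$$\|H\|_S\le C\delta^{-\eta},\qquad\|H\|_\Gamma\le C\delta^{-1-\eta},\qquad H(z)\ge c\,\delta^{-\omega(z)+\eta}\quad(z\in Z\setminus O).\tag{11}$$

For $y\in[0,1]$, the residues of $H(\xi)/[(\xi-z)(\xi-y)]$ sum to zero, since this function is $O(|\xi|^{-2})$ at infinity. Integrating this identity against $\lambda$ yields
$$\int\frac{H(y)\,d\lambda(y)}{z-y}=\frac1{2\pi i}\oint_\Gamma\frac{H(\xi)f(\xi)}{\xi-z}\,d\xi+\begin{cases}0,&z\in F,\\H(z)f(z),&z\in Z\setminus O.\end{cases}\tag{12}$$
In both cases $z$ is bounded away from $\Gamma$. By Step 1 and (11), the contour integral is at most $C\delta^{-2\eta}$ in modulus.

*Step 3: positivity.* Use (12) at a fixed $z\in F$. The part of the left side coming from $S$ is at most $C\delta^{-\eta}$ in modulus. On the rest of $[0,1]$, both $H$ and $\lambda$ are nonnegative, and $1/(z-y)\ge c$. Therefore
$$\int H\,d|\lambda|\le C\delta^{-2\eta}.$$
Now use (12) at $z\in Z\setminus O$. It gives $H(z)|f(z)|\le C\delta^{-2\eta}$. By (11), $|f(z)|\le C\delta^{\omega(z)-3\eta}$. As $\eta$ is arbitrary, part (i) follows.

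*Part (ii).* The upper bound is part (i). If $\omega(a)<1$, the lower bound is Lemma 1 with $j=0$. If $\omega(a)=1$, one of the curves $(1-\delta)G$ and $(1-\delta)G+\delta$ shows that $w_G(a,\delta)\ge\delta/2$. ∎

### B.4 Lemma 2 and its Proof

Put $\delta_N=N^{-1/2}(\log N)^4$.

**Lemma 2.** Suppose Assumption 1 holds and the true curves are continuous. There is an event $\mathcal E_N$ of probability $1-O(N^{-2})$ on which $G_{t,d}\in\mathcal W_{t,d}$ for all $t,d$, and on which the following holds.

Fix a complex neighborhood $U$ of $\mathcal A$ and a constant $B$. For all $N\ge N_0(U,B)$, every $g\in\mathcal W_{t,d}$ such that $g-G_{t,d}$ extends holomorphically to $U$ with modulus at most $B$ satisfies $\|g-G_{t,d}\|_{E_t}\le\delta_N$.

*Proof.* Fix $t,d$ and condition on $(A_{i,t})_{i\le N}$. Since seasons are independent, the residuals of $G_{t,d}$ in (5) are independent and centered, each with range of length $1$. Hoeffding's maximal inequality shows that (5) fails for $G_{t,d}$ with probability at most $2N^{-2}$.

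Let $\ell=(\log N)^{-3}$, and divide $E_t$ into closed cells with lengths in $[\ell,2\ell]$. By a Chernoff bound, every cell contains at least $c_0\ell N/2$ logged prices, except with probability $O(N^{-2})$. These events, over all $t,d$, define $\mathcal E_N$.

Let $h=g-G_{t,d}$. By (5), the sum of $h$ over the logged prices in any cell is at most $4\sqrt{N\log N}$ in modulus. By the intermediate value theorem, each cell then contains a point at which $|h|\le\epsilon:=CN^{-1/2}(\log N)^{7/2}$.

Let $J$ be a component of $E_t$. By Bernstein's theorem on polynomial approximation of analytic functions, there is a polynomial $P$ of degree $n\le C\log N$ with $\|h-P\|_J\le1/N$. Markov's inequality $\|P'\|_J\le2n^2\|P\|_J/|J|$ gives
$$\|P\|_J\le\epsilon+1/N+4\ell n^2\|P\|_J/|J|.$$
Since $\ell n^2\to0$, we obtain $\|h\|_J\le C\epsilon\le\delta_N$ for large $N$. ∎

### B.5 Lemma 3 and its Proof

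**Lemma 3.** Let $G$ have twice continuously differentiable curves and satisfy Assumption 3. Let the true model $\widetilde G$, which may depend on $N$, converge to $G$ in $C^2(\mathcal A)$. Run Algorithm 1 with nonempty compact sets $\Omega_{t,d}$. Suppose that, uniformly over $g\in\Omega_{t,d}$:

(a) $\|g-\widetilde G_{t,d}\|_{\mathcal A}\to0$;

(b) $|g-\widetilde G_{t,d}|+|g'-\widetilde G_{t,d}'|\le e_N\to0$ on a fixed neighborhood of $a^*_t(x)$, for every reachable $(t,x)$ with $x\ge d$.

Then both policies lose $O(e_N^2)$ relative to the optimal value under $\widetilde G$.

*Proof.* Let $Q_t,V_t$ be the optimal functions under $\widetilde G$. By backward induction in (1), $Q_t(x,\cdot)\to Q_t^*(x,\cdot)$ in $C^2$.

Fix a reachable $(t,x)$, and let $\tilde a$ maximize $Q_t(x,\cdot)$. Then $\tilde a\to a_t^*(x)$. Moreover, there is a fixed interval $J$ around $a^*_t(x)$ on which (b) holds and such that, for large $N$,
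$$\partial_a^2Q_t(x,\cdot)\le-c\ \text{ on }J,\qquad V_t(x)-Q_t(x,\cdot)\ge c\ \text{ off }J.$$
In particular,
$$c(a-\tilde a)^2\le V_t(x)-Q_t(x,a)\le C(a-\tilde a)^2\qquad(a\in\mathcal A).\tag{13}$$

Assume inductively that $\widehat V_{t+1}-V_{t+1}=O(e_N)$ at the reachable states of period $t+1$. Both functions vanish at $0$, and (1) involves no other states. Uniformly in $g\in\Omega_t$, the function $q_g-Q_t(x,\cdot)$ is then $o(1)$ on $\mathcal A$, and both it and its derivative are $O(e_N)$ on $J$. Hence
$$q_g(a)-q_g(\tilde a)\le\begin{cases}Ce_N|a-\tilde a|-c(a-\tilde a)^2,&a\in J,\\-c,&a\notin J.\end{cases}\tag{14}$$

The pessimistic price $\widehat a$ satisfies $\min_gq_g(\widehat a)\ge\min_gq_g(\tilde a)$. Thus $q_g(\widehat a)\ge q_g(\tilde a)$ for some $g$, and (14) gives $|\widehat a-\tilde a|=O(e_N)$.

For the opportunistic rule, (14) shows that its objective at $\tilde a$ is $O(e_N^2)$. Its chosen price therefore satisfies $q_g(\widehat a)-q_g(\tilde a)\ge-Ce_N^2$ for all $g$. Again (14) gives $|\widehat a-\tilde a|=O(e_N)$.

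In both cases (13) yields $V_t(x)-Q_t(x,\widehat a)=O(e_N^2)$, and so $\widehat V_t(x)-V_t(x)=O(e_N)$. This completes the induction. Now apply (2). ∎

### B.6 Proofs of Theorem 2 and Proposition 1

Curves in $\mathcal G_\beta$ are holomorphic and bounded by $1$ on $\{|\operatorname{Im}a|<\pi/(2\beta)\}$. By Lemma 2 and Theorem 1(i), on $\mathcal E_N$ the true curves lie in the sets $\Omega_{t,d}$, and
$$\sup_{g\in\Omega_{t,d}}|g(a)-G_{t,d}(a)|\le C\delta_N^{\,\omega_{t,d}(a)-\eta}\qquad(a\in\mathcal A).\tag{15}$$

*Theorem 2(i).* We use the standard pessimism argument of Jin et al. (2021). Let $\widehat Q_t(x,a)=\min_gq_g(a)$ and $l_t=\mathcal B^{G_t}\widehat V_{t+1}-\widehat Q_t$. Since $G_t\in\Omega_t$, we have $l_t\ge0$. Backward induction then gives $\widehat V_1(L)\le V_1^{\widehat\pi}(L)$.

Also $\widehat V_t(x)\ge\widehat Q_t(x,a)$ for all $a$. Telescoping along $\pi$ gives
$$V_1^\pi(L)-\widehat V_1(L)\le\sum_t\mathbb E^\pi\, l_t(X_t,A_t).$$
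All curves take values in $[0,1]$, so (1) bounds $\widehat V_t$ by a constant depending only on $T$, $L$ and $\bar a$. By (1) and (15), $l_t(x,a)\le C\sum_{d\le\min(x,M)}N^{-\omega_{t,d}(a)/2+\eta}$, as required.

*Theorem 2(ii).* Take any sequence of true models $\widetilde G\in\mathcal N_N(G)$. It converges to $G$ in $C^2(\mathcal A)$, by (F1).

By Assumption 3, the likelihood ratio of one season under $\widetilde G$ and $G$ tends to $1$ uniformly. So Assumption 1 holds under $\widetilde G$ with constant $c_0/2$. Theorem 1(i) is uniform over taste distributions supported in $\Sigma_{t,d}$, so (15) holds with $\widetilde G$ in place of $G$.

Choose $\eta$ below half the minimum of all the functions $\omega_{t,d}$ on $\mathcal A$. Then (15) gives condition (a) of Lemma 3. On a small interval around each relevant $a_t^*(x)$ we have $\omega_{t,d}\ge\omega_*-\eta$. Applying (F1) on that interval gives condition (b) with
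$$e_N=C\delta_N^{(\omega_*-2\eta)(1-\eta)}.$$
The regret is thus $O(e_N^2+N^{-2})$. Let $\eta\downarrow0$.

*Proposition 1.* On $\mathcal E_N$ the true curve lies in $\mathcal W_{t,d}\cap\mathcal G_\beta$, so $\widehat b\le\beta$. Nestedness gives $\widehat g_{t,d}\in\Omega_{t,d}$. The proof of Theorem 2(ii) then applies to the singleton sets. ∎

### B.7 Proof of Theorem 3

The upper bound is Theorem 2(ii). For the lower bound, let $(t,x,d)$ attain the minimum in (6). Put
$$a_0=a^*_t(x),\qquad\Delta=V^*_{t+1}(x-d+1)-V^*_{t+1}(x-d).$$
Apply Lemma 1 to $G_{t,d}$ with $\delta=N^{-1/2}/\log N$. Take $j=1$ if $a_0\ne\Delta$, and $j=0$ otherwise. Obtain $\widetilde G$ from $G$ by adding $h$ to $G_{t,d}$.

*The alternative is admissible.* Only the probabilities of $D_t=d-1$ and $D_t=d$ change, by $-h$ and $h$ respectively. These probabilities are bounded below on $\mathcal A$, while $\|h\|_{\mathcal A}\le C\delta^\eta$. Hence $\widetilde G$ is a demand model in $\mathcal N_N(G)$ for large $N$.

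*The data cannot distinguish the two models.* The behavior policy posts $A_t\in E_t$, where $|h|\le\delta$. By the chain rule, the Kullback–Leibler divergence between the two laws of the data is at most $CN\delta^2\to0$.

Fix a learner. Let $P$ and $\widetilde P$ be the laws of the deployed pair $(X_t,A_t)$ under the two models. The models agree before period $t$, so this pair is the same randomized function of the data in both. By Pinsker's inequality, $\operatorname{TV}(P,\widetilde P)\to0$. Also $P(X_t=x)\ge c$ for every learner, because all demand probabilities are bounded below.

*The optimal prices differ.* The models also agree after period $t$, so (1) gives
$$\widetilde Q_t(x,a)=Q_t^*(x,a)+h(a)(a-\Delta).$$
By the choice of $j$,
$$|\partial_a\widetilde Q_t(x,a_0)|=|h'(a_0)(a_0-\Delta)+h(a_0)|\ge c\,\delta^{\omega_*+4\eta}.$$
By (F1), $h\to0$ in $C^2(\mathcal A)$. The maximizer $\tilde a$ of $\widetilde Q_t(x,\cdot)$ is therefore interior, and the second derivative is uniformly bounded. It follows that $|\tilde a-a_0|\ge c\,\delta^{\omega_*+4\eta}$.

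*Conclusion.* Both models satisfy (13). Keep only the contribution of state $(t,x)$ to (2). Then
$$\begin{aligned}\operatorname{Reg}_G(\widehat\pi)+\operatorname{Reg}_{\widetilde G}(\widehat\pi)&\ge c\int_{\{X_t=x\}}\big[(A_t-a_0)^2+(A_t-\tilde a)^2\big]\,d(P\wedge\widetilde P)\\&\ge\frac c2(\tilde a-a_0)^2\big[P(X_t=x)-\operatorname{TV}(P,\widetilde P)\big].\end{aligned}$$
This is at least $c\,\delta^{2\omega_*+8\eta}=N^{-\omega_*-4\eta-o(1)}$. Let $\eta\downarrow0$. ∎

### B.8 Proof of Theorem 4

Fix $t,d$ and an integer $k$. We claim that on $\mathcal E_N$, for large $N$ and each $j\le k$, the constraint $\mathcal C_j$ is kept exactly when $G_{t,d}\in\mathcal C_j$.

Suppose $G_{t,d}\notin\mathcal C_j$. By the identity theorem, no member of $\mathcal C_j$ agrees with $G_{t,d}$ on $E_t$. By Montel's theorem, $\mathcal C_j$ is compact in $C(\mathcal A)$, so $\inf_{g\in\mathcal C_j}\|g-G_{t,d}\|_{E_t}>0$. Lemma 2 then shows that $\mathcal C_j\cap\mathcal W_{t,d}$ is empty for large $N$, and the constraint is skipped.

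Consequently the current set contains $G_{t,d}$ throughout the first $k$ steps. Every constraint among them that $G_{t,d}$ satisfies is therefore kept. This proves the claim.

Now fix $\eta>0$ and a reachable $(t,x)$ with $x\ge d$. Any domain of extension of $G_{t,d}$ is exhausted by relatively compact sets from the list $(U_k)$, and the hitting probabilities converge along such an exhaustion. Hence some $k$ satisfies
$$G_{t,d}\in\mathcal C_k,\qquad\omega_{U_k}(a^*_t(x))\ge\omega_*^{\rm an}-\eta.$$
By the claim, $\widehat g_{t,d}\in\mathcal C_k$ on $\mathcal E_N$ for large $N$. Lemma 2 and (F1) give
$$|\widehat g_{t,d}(z)-G_{t,d}(z)|\le2B_k\,\delta_N^{\,\omega_{U_k}(z)}\qquad(z\in U_k).$$

The exponent is positive on $\mathcal A$, which gives condition (a) of Lemma 3. Cauchy's estimate on a small disc around $a_t^*(x)$ gives condition (b) with $e_N=C\delta_N^{\omega_*^{\rm an}-2\eta}$. There are finitely many triples $(t,x,d)$, so Lemma 3 bounds the regret by $O(e_N^2+N^{-2})$. Let $\eta\downarrow0$.

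For a meromorphic curve, take $U$ to be the plane with the poles removed. Brownian motion almost surely misses the poles and hits $E_t$, so $\omega_U\equiv1$. ∎
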